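# Asynchronous Projection Methods: Norm Convergence and the Exact Worst-Case Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $P_1,\dots,P_N$ be the orthogonal projections onto closed subspaces $U_1,\dots,U_N$ of a Hilbert space. For fixed positive weights $w_i$ with sum 1 and arbitrary indices $\tau_i(n)<n$, consider
$$x_n:=w_1P_1x_{\tau_1(n)}+\dots+w_NP_Nx_{\tau_N(n)}.$$
If every $\tau_i(n)$ tends to infinity, then the distance from $x_n$ to $\bigcap_iU_i$ tends to zero. Suppose that the delays $n-\tau_i(n)$ are at most $D$ and that the starting points have the form $\sum_iu_i$ with $u_i\perp U_i$ and $\sum_i\|u_i\|\le1$. With $k=\lceil n/D\rceil$, the worst possible distance at time $n$ is then of exact order
$$\frac1{\sqrt k}\quad\text{if }N=2,\qquad\qquad\sqrt{\frac{\log(1+\min\{D,k\})}{k}}\quad\text{if }N\ge3,$$
with constants depending only on the smallest weight.

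We also treat methods with varying weights and unbounded memory. Under a covering condition, we characterize those that always converge in norm to a point of the intersection, and we identify the limit. These results extend a theorem of Bauschke and Corless.

## Introduction

SETTING. The following notation is in force everywhere:

- $X$ is a real Hilbert space (a complex space may be regarded as a real one);
- $U_1,\dots,U_N$, where $N\ge2$, are closed subspaces with orthogonal projections $P_1,\dots,P_N$, and $Q_i:=I-P_i$;
- $C$ is the orthogonal projection onto $U:=\bigcap_iU_i$;
- $\Delta(x):=\max_i\|Q_ix\|$ is the *residual* of $x$;
- $|x|_*:=\inf\{\sum_i\|u_i\|: x-Cx=\sum_iu_i,\ u_i\in U_i^\perp\}$, which is finite on the dense subspace $U+\sum_iU_i^\perp$.

A projection method is *asynchronous* if it may apply the projections to outdated iterates. Our starting point is the following result.

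**Fact 1 (Bauschke and Corless [1, Theorem 10])** Let $N=2$ and $x_{-1},x_0\in X$, and put $x_n:=\frac12P_2x_{n-1}+\frac12P_1x_{n-2}$ for $n\ge1$. Then $(x_n)$ converges in norm to $C(\frac13x_{-1}+\frac23x_0)$.

The proof uses generating functions and gives no rate. It needs constant delays, and it needs every product of the projections to reduce to an alternating one. Extensions to finitely many subspaces and to other fixed weights are proposed in [1, Remark 12].

The closest work known to us falls into two groups.

- *Methods with variable delays.* Elsner, Koltracht and Neumann [8] prove convergence for bounded delays in finite dimensions. In Hilbert space, Heaton and Censor [13] and Combettes and Glaudin [5] study related iterations with bounded delays, and Hannah and Yin [12] allow unbounded delays in a randomized coordinate method. These papers cover nonlinear operators, but without further assumptions the convergence obtained in infinite dimensions is weak.
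- *Methods without delays.* Halperin [11] extended von Neumann's theorem on alternating projections to cyclic products, and Sakai [16] proved norm convergence for quasi-periodic products. For unrestricted products of three projections, norm convergence can fail [14]. Cyclic projections may converge arbitrarily slowly. However, answering a question of Borodin and Kopecká [4], Reich and Zalas [15] obtained the optimal error bound $O(k^{-1/2})$ after $k$ cycles when $|x_0|_*<\infty$.

Our goal is to obtain norm convergence and optimal rates in the presence of arbitrary delays. Let $J=\{j_0,\dots,0\}$ be a finite interval of integers. A *scheme* is an array of numbers $w(n,m,i)\ge0$, indexed by $n\ge1$, $j_0\le m<n$ and *labels* $1\le i\le N$, such that $\sum_{m,i}w(n,m,i)=1$ for every $n$. It defines the iteration
$$\boxed{x_j\in X\quad(j\in J).\qquad x_n:=\sum_{i=1}^N\sum_{m<n}w(n,m,i)\,P_ix_m,\quad\forall n\ge1.}$$

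We use three terms.

- The scheme has *fixed weights* if $\sum_mw(n,m,i)=w_i>0$ for all $n$ and $i$. We then write $\delta:=\min_iw_i$, so that $\delta\le\frac12$.
- It has *delays at most $D$*, for an integer $D\ge1$, if $w(n,m,i)=0$ whenever $n-m>D$.
- The *depth* $k_n$ counts completed rounds: $k_j:=0$ for $j\in J$, and $k_n:=1+\min\{k_m: w(n,m,i)>0\text{ for some }i\}$. Delays at most $D$ give $k_n\ge\lceil n/D\rceil$.

Section 2 represents $x_n$ as the mean of a stopped random product of projections and estimates such products. Section 3 contains the convergence criterion (Theorem 10) and, for fixed weights, the rates (Theorems 12 and 13). In particular, for three or more subspaces, delays cost an unavoidable logarithmic factor beyond the reduction in the number of rounds. Section 4 evaluates the limit for constant delays.

## The probabilistic part: a walk into the past

### Unfolding the iteration

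If the scheme does not have fixed weights, put $w_i:=1/N$. Define a Markov chain of indices $m_t$ and labels $i_t$, called the *walk*, as follows. Start at $m_0=n$.

- If $m_t\ge1$, then $(m_{t+1},i_{t+1})=(m,i)$ with probability $w(m_t,m,i)$.
- If $m_t\in J$, then $m_{t+1}=m_t$, and $i_{t+1}=i$ with probability $w_i$.

We write $\mathbb P_n$ and $\mathbb E_n$ for probability and expectation, often without the subscript, and $\mathcal F_t$ for the history up to step $t$. Let
$$T:=\min\{t:m_t\in J\},\qquad\pi_{n,j}:=\mathbb P_n(m_T=j).$$
For $n\ge1$ we have $1\le k_n\le T\le n$. Given $y\in X$, put
$$y_0:=y,\qquad y_t:=P_{i_t}y_{t-1}.$$

**Observation 2** For every $n\ge1$ and $y\in X$,
$$\langle x_n,y\rangle=\mathbb E_n\langle x_{m_T},y_T\rangle,\qquad Cx_n=\sum_{j\in J}\pi_{n,j}Cx_j.\tag{1}$$
If $|x_j|_*<\infty$ for all $j\in J$, then
$$\|x_n-Cx_n\|\le\max_{j\in J}|x_j|_*\cdot\sup_{\|y\|\le1}\mathbb E_n\Delta(y_T).\tag{2}$$

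**Proof.** Conditioning on the first step and using induction on $n$ gives $x_n=\mathbb E_n[P_{i_1}\cdots P_{i_T}x_{m_T}]$. Since $P_i^*=P_i$ and $CP_i=P_iC=C$, this yields (1). The sequence $(x_n-Cx_n)$ obeys the same recursion as $(x_n)$, and $|\langle x-Cx,v\rangle|\le|x|_*\Delta(v)$ whenever $|x|_*<\infty$. Hence (2) follows from (1). □

**Definition 3** A scheme is *covering* if there are an integer $p\ge1$ and a number $\eta>0$ such that
$$\mathbb P_n\big(i\in\{i_1,\dots,i_p\}\big)\ge\eta\qquad\text{for all }n\ge j_0\text{ and all labels }i.$$

**Remark 4** A scheme is covering, with $p=1$, if $\inf_{n,i}\sum_mw(n,m,i)>0$. This includes all schemes with fixed weights, whatever the delays.

A scheme is also covering if, for some $\varepsilon>0$ and $p'$, each step puts total weight at least $\varepsilon$ on the preceding index, and each label receives total weight at least $\varepsilon$ at some step among any $p'$ consecutive ones. Indeed, with probability bounded below, the walk descends one index at a time until it can use the required label. This includes the quasi-periodic products of [16].

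**Lemma 5** For a covering scheme, $n\ge1$ and $\|y\|\le1$,
$$\mathbb E_n\Delta(y_T)\le\frac{2p}{\sqrt\eta}\left(\mathbb E_n\frac1{\log(1+T)}\right)^{1/2}.$$

**Proof.** Given $\mathcal F_t$, choose $i$ with $\|Q_iy_t\|=\Delta(y_t)$. With conditional probability at least $\eta$, one of $y_{t+1},\dots,y_{t+p}$ lies in $U_i$. In that event,
$$\Delta(y_t)^2\le p\sum_{s=t}^{t+p-1}\|y_s-y_{s+1}\|^2=p\big(\|y_t\|^2-\|y_{t+p}\|^2\big).$$
The right side is always nonnegative. Taking expectations and summing over $t$, we see that $Z:=\sum_{t\ge0}\Delta(y_t)^2$ satisfies $\mathbb EZ\le p^2/\eta$.

Next we use an estimate familiar from quantum union bounds (compare [9]). For any $v$, the two terms of $P_iv-y_s=P_i(v-y_s)-Q_iy_s$ are orthogonal. By induction, $\|y_t-y_s\|^2\le(t-s)\Delta(y_s)^2$ for $t>s$. Since $\Delta$ is 1-Lipschitz,
$$\Delta(y_t)^2\le4(t-s)\Delta(y_s)^2.$$
Divide by $t-s$ and sum over $0\le s<t$. This gives $\Delta(y_t)^2\log(1+t)\le4Z$ for every $t$, on every path. Now take $t=T$ and apply the Cauchy–Schwarz inequality. □

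### Fixed weights

For the remainder of this section the scheme has fixed weights. Then $\mathbb P(i_{t+1}=i\mid\mathcal F_t)=w_i$, so the labels are independent and identically distributed. The delays affect $y_T$ only through the stopping time $T$. Put $L:=\sum_iw_iQ_i$. Then
$$0\le\delta Q_i\le L\le I,\qquad\ker L=U.$$

The next lemma is of a type known for stochastic subspace correction and noiseless stochastic gradient descent [10, 3].

**Lemma 6** If $y\in U_i^\perp$ for some $i$, then $\mathbb E\|y_t\|^2\le\|y\|^2/(\delta(t+1))$ for all $t\ge0$.

**Proof.** Let $G:=(L+\varepsilon I)^{-1}$ with $\varepsilon>0$. For every label $l$ we have $\|Q_lGQ_l\|=\|G^{1/2}Q_lG^{1/2}\|\le1/\delta$. Hence $\langle Gy,y\rangle\le\|y\|^2/\delta$ and
$$\mathbb E[\langle Gy_{s+1},y_{s+1}\rangle\mid\mathcal F_s]\le\langle Gy_s,y_s\rangle-2\langle GLy_s,y_s\rangle+\delta^{-1}\langle Ly_s,y_s\rangle.$$
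Because $\mathbb E\langle Ly_s,y_s\rangle=\mathbb E\|y_s\|^2-\mathbb E\|y_{s+1}\|^2$, summation gives
$$\sum_{s=0}^t\mathbb E\langle GLy_s,y_s\rangle\le\|y\|^2/\delta.$$
As $\varepsilon\to0$, the operator $GL$ tends strongly to $I-C$. The claim follows because $Cy_s=0$ and $\|y_s\|$ is nonincreasing. □

Estimating $\Delta(y_T)$ takes more work. At a deterministic time $t$, Dereziński and Dong [7], improving on [6], bound the mean squared residual of the randomized Kaczmarz method by $O(1/t)$. A stopping time, however, can wait for a rare string of labels. We therefore need higher moments, in a form that also works when the remaining time is random.

For $r\ge a\ge1$ define
$$f_{a,r}(\lambda):=\frac{\lambda}{(1+r\lambda)^2}+\frac ar\cdot\frac{\lambda}{1+r\lambda},\qquad F_{a,r}(y):=\langle f_{a,r}(L)y,y\rangle.$$
The parameter $r$ will measure the remaining time. By the spectral theorem, $F_{a,r}$ is nonincreasing in $r$, and
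$$F_{a,r}(y)\le\frac2r\|y\|^2,\qquad\Delta(y)^2\le\frac{2a}\delta F_{a,a}(y),\tag{3}$$
$$F_{qa,r'}(y)\le F_{a,r}(y)\qquad\text{if }q\ge1\text{ and }r'\ge qr.\tag{4}$$

**Lemma 7** Let $\chi$ be a real function of a random label with law $(w_i)$. If $\mathbb E\chi\ge-\delta/4$, then
$$\mathbb E\exp(\chi-2\chi^2/\delta)\le\exp(\mathbb E\chi).$$

**Proof.** If $\chi\ge-\frac12$ for every label, then $e^{\chi-\chi^2}\le1+\chi$, and the claim follows. Otherwise $\chi-2\chi^2/\delta\le-1$ with probability at least $\delta$. Since $\chi-2\chi^2/\delta\le\delta/8$ always, the left side is then at most $e^{\delta/8}(1-\delta/2)\le e^{-\delta/4}\le e^{\mathbb E\chi}$. □

From now on, $\kappa:=512/\delta^2$.

**Lemma 8** Let $q\ge1$, $a:=\kappa q$ and $r\ge a$. Then for every $y\in X$,
$$\sum_iw_iF_{a,r}(P_iy)^q\le\exp\left(\frac{32qa}{r^2}\right)F_{a,r+1}(y)^q.$$

**Proof.** Write $F:=F_{a,r+1}(y)$. If $F=0$, then $y\in U$ and both sides vanish. Assume $F>0$, and put
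$$R:=(I+rL)^{-1},\qquad z:=Ry,\qquad b:=\langle Lz,z\rangle,\qquad\varphi:=a/r^2.$$
Then $\|LR\|\le1/r$, $\varphi\le1/r\le1/a$, and $f_{a,r}(L)=LR^2+\varphi(I-R)$. Also
$$b+\frac ar\langle LRy,y\rangle=F_{a,r}(y)\le(1+1/r)^2F\le2F.\tag{5}$$

Let $i$ be a random label with law $(w_i)$, and set
$$P:=P_i,\qquad Q:=Q_i,\qquad d:=\|Qy\|,\qquad\zeta:=2\langle(LR+\varphi I)z,Qy\rangle.$$
From $\mathbb EQ=L$, $\delta Q\le L$ and (5) we obtain
$$\mathbb E\zeta=2\langle(L^2R^2+\varphi LR)y,y\rangle\le\frac4r\langle LRy,y\rangle\le\frac{8F}a,\tag{6}$$
$$\zeta^2\le4\|Q(LR+\varphi I)z\|^2d^2\le\frac{16b}{\delta r^2}d^2\le\frac{32F}{\delta a}\varphi d^2.\tag{7}$$

*The effect of changing $r$.* For $\rho\ge r$ and $\lambda\ge0$,
$$-\frac{\partial f_{a,\rho}(\lambda)}{\partial\rho}=\frac{2\lambda^2}{(1+\rho\lambda)^3}+\frac a{\rho^2}\frac\lambda{1+\rho\lambda}\left(1+\frac{\rho\lambda}{1+\rho\lambda}\right)\le\frac{2\lambda^2}{(1+r\lambda)^2}+\frac{2\varphi\lambda}{1+r\lambda}.$$
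Integrating over $[r,r+1]$ and using the equality in (6), we get
$$F_{a,r}(y)\le F+\mathbb E\zeta.\tag{8}$$

*The effect of projecting.* We have $\|L^{1/2}RQ\|^2=\|QRL^{1/2}\|^2\le\|LR\|^2/\delta\le\varphi/4$. Expanding $Py=y-Qy$ therefore gives
$$\langle LR^2Py,Py\rangle\le b-2\langle LRz,Qy\rangle+\tfrac14\varphi d^2.$$
Since $\|Py\|^2=\|y\|^2-d^2$ and $R\ge0$, we also have
$$\langle(I-R)Py,Py\rangle\le\langle(I-R)y,y\rangle-d^2+2\langle z,Qy\rangle.$$
Adding $\varphi$ times the second inequality to the first yields
$$F_{a,r}(Py)\le F_{a,r}(y)-\zeta+4\varphi\langle Qz,Qy\rangle-\tfrac34\varphi d^2.$$
By (8) and the inequality $4\langle Qz,Qy\rangle\le\frac12d^2+8\|Qz\|^2$,
$$F_{a,r}(Py)-F\le\mathbb E\zeta-\zeta-\tfrac14\varphi d^2+8\varphi\|Qz\|^2.\tag{9}$$

*Taking moments.* Put $\chi:=-2q\zeta/F$ and $Y:=8q\varphi\|Qz\|^2/F$. Since $a=512q/\delta^2$, the estimates (6) and (7) give
$$\mathbb E\chi\ge-\frac{16q}a\ge-\frac\delta4,\qquad\frac2\delta\chi^2\le\frac{q\varphi d^2}{2F}.$$
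From $\|Qz\|^2\le b/\delta$, $\mathbb E\|Qz\|^2=b$ and (5) we get
$$0\le Y\le\frac{16q}{\delta a}\le\frac12,\qquad\mathbb EY\le16q\varphi.$$
As $u^q\le e^{q(u-1)}$ for $u\ge0$, inequality (9) implies
$$\left(\frac{F_{a,r}(Py)}F\right)^q\le\exp\left(\frac12\Big(\chi-\frac2\delta\chi^2-\mathbb E\chi\Big)\right)e^Y.$$
By the Cauchy–Schwarz inequality and Lemma 7, the mean of the right side is at most
$$(\mathbb Ee^{2Y})^{1/2}\le(1+4\mathbb EY)^{1/2}\le e^{32q\varphi}.\qquad\square$$

Apply Lemma 8 successively with $r=a,a+1,\dots,a+t-1$, and note that $\sum_{j\ge0}a/(a+j)^2\le2$. Together with (3), this gives, for all $q\ge1$ and $t\ge1$,
$$\big(\mathbb E\Delta(y_t)^{2q}\big)^{1/q}\le Kq\,F_{\kappa q,\kappa q+t}(y)\le\frac{2Kq}t\|y\|^2,\qquad K:=\frac{2e^{64}\kappa}\delta.\tag{10}$$

We can now estimate the stopped product. The letter $c$ denotes absolute constants, which we do not try to optimize.

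**Proposition 9** Suppose the scheme has fixed weights, $n\ge1$ and $\|y\|\le1$.

(i) For every integer $k$ with $1\le k\le k_n$, we have $\mathbb E_n\Delta(y_T)^2\le c\,\delta^{-3}\log(1+k)/k$.

(ii) If the delays are at most $D$ and $k=\lceil n/D\rceil$, then $\mathbb E_n\Delta(y_T)^2\le c\,\delta^{-3}\log(D/\delta)/k$.

(iii) If $N=2$, then $\mathbb E_n\Delta(y_T)^2\le c\,\delta^{-3}/k_n$.

**Proof.** (i) For an integer $h\ge1$, use (10) with $q=1+\log h$:
$$\mathbb E\max_{h\le t<2h}\Delta(y_t)^2\le\Big(\sum_{h\le t<2h}\mathbb E\Delta(y_t)^{2q}\Big)^{1/q}\le\frac{2eK(1+\log h)}h.$$
Since $T\ge k$, it suffices to sum over $h=k,2k,4k,\dots$.

(ii) Let $H:=\lceil\kappa\rceil D$, so that $\log H\le c\log(D/\delta)$. If $n<2H^3$, the claim follows from (i). Assume $n\ge2H^3$, and split the walk at
$$\sigma:=\min\{t:m_t\le H^3\}.$$
Before time $T$, each step lowers the index by at least 1 and at most $D$. Hence
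$$H^3-D<m_\sigma\le H^3,\qquad H^2-1\le T-\sigma\le H^3.\tag{11}$$

*Up to time $\sigma$.* For $t\le\sigma$ put $r_t:=H+1+(m_t-H^3)/D$. On the event $\{t<\sigma\}$ we have $r_{t+1}\ge r_t-1\ge\kappa$. Monotonicity in $r$ and Lemma 8 with $q=1$ give, on this event,
$$\mathbb E[F_{\kappa,r_{t+1}}(y_{t+1})\mid\mathcal F_t]\le\mathbb E[F_{\kappa,r_t-1}(y_{t+1})\mid\mathcal F_t]\le e^{g_t}F_{\kappa,r_t}(y_t),$$
where $g_t:=32\kappa/(r_t-1)^2$. Thus $\exp(-\sum_{s<t}g_s)F_{\kappa,r_t}(y_t)$, stopped at the bounded time $\sigma$, is a supermartingale.

The numbers $m_t-H^3$ with $t<\sigma$ are distinct positive integers. So on every path,
$$\sum_{t<\sigma}g_t\le32\kappa\sum_{j\ge1}(H+j/D)^{-2}\le\frac{32\kappa D}H\le32.$$
Since $r_\sigma\le H+1$ and $r_0\ge1+n/(2D)\ge k/2$, it follows from (3) that
$$\mathbb EF_{\kappa,H+1}(y_\sigma)\le e^{32}F_{\kappa,r_0}(y)\le\frac{4e^{32}}k.\tag{12}$$

*After time $\sigma$.* Take $q:=3\log H$. As $H\ge512$, we have $q(H+1)\le H^2-1$. Conditionally on $\mathcal F_\sigma$, the later labels are independent with law $(w_i)$. By (10) and (4), every integer $l\ge H^2-1$ satisfies
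$$\big(\mathbb E[\Delta(y_{\sigma+l})^{2q}\mid\mathcal F_\sigma]\big)^{1/q}\le Kq\,F_{\kappa,H+1}(y_\sigma).$$
By (11), $T-\sigma$ is one of at most $H^3$ such integers, and $(H^3)^{1/q}=e$. Bounding the maximum as in (i), we obtain
$$\mathbb E[\Delta(y_T)^2\mid\mathcal F_\sigma]\le eKq\,F_{\kappa,H+1}(y_\sigma).$$
Now (12) proves the claim.

(iii) For $t\ge1$, the point $y_t$ lies in one of the two subspaces, say $U_1$. Either $y_{t+1}=y_t$, or $y_{t+1}=P_2y_t$ and
$$\Delta(y_{t+1})=\|Q_1y_{t+1}\|\le\|y_{t+1}-y_t\|=\Delta(y_t).$$
Hence $\Delta(y_T)\le\Delta(y_{k_n})$, and (10) with $q=1$ applies. □

## The main results

By *data* we mean a Hilbert space, $N$ closed subspaces of it, and starting points.

**Theorem 10** Consider a covering scheme.

(i) We have $\|x_n-Cx_n\|\to0$ for all data if and only if
$$\lim_{n\to\infty}w(n,m,i)=0\qquad\text{for all }m\text{ and }i.\tag{13}$$

(ii) The sequence $(x_n)$ converges in norm to a point of $U$ for all data if and only if (13) holds and $\pi_j:=\lim_n\pi_{n,j}$ exists for every $j\in J$. In that case
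$$x_n\to C\Big(\sum_{j\in J}\pi_jx_j\Big).$$

**Proof.** (i) Assume (13). We claim that $\mathbb P_n(T\le k)\to0$ for each fixed $k$. This is clear for $k=0$. For $k,n\ge1$,
$$\mathbb P_n(T\le k)=\sum_{m,i}w(n,m,i)\,\mathbb P_m(T\le k-1).$$
By (13), the upper limit of the right side is at most $\sup_{m>M}\mathbb P_m(T\le k-1)$ for every $M$. The claim follows by induction on $k$. (This is Toeplitz's summability argument, which is also central to [1].)

Consequently $\mathbb E_n[1/\log(1+T)]\to0$. By Lemma 5 and (2), $\|x_n-Cx_n\|\to0$ whenever all starting points have finite $|\cdot|_*$. Such starting points are dense. The iteration is linear and $\|x_n\|\le\max_{j\in J}\|x_j\|$, so the conclusion extends to all starting points.

Conversely, take $N$ distinct lines of positive slope through the origin of $\mathbb R^2$, and let every starting point be $(1,1)$. Then $C=0$, the matrices $P_i$ have positive entries, and every $x_m$ has positive coordinates. Coordinatewise, $x_n\ge w(n,m,i)P_ix_m$. So $x_n\to0$ forces (13).

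(ii) Sufficiency and the value of the limit follow from (i) and (1). The necessity of (13) follows from (i). Finally, take $X=U_1=\dots=U_N=\mathbb R$, with $x_j=1$ and all other starting points zero. Then $x_n=\pi_{n,j}$, so this sequence must converge. □

**Remark 11** For a covering scheme, norm convergence is thus decided by two scalar conditions. By Remark 4, the theorems of Halperin and Sakai are special cases with $J=\{0\}$. The covering hypothesis cannot simply be omitted: the divergent products in [14] satisfy (13) and have $\pi_{n,0}=1$.

For fixed weights we have rates in terms of the depth, with no restriction on the delays.

**Theorem 12** Suppose the scheme has fixed weights. For all data and all $n\ge1$,
$$\Delta(x_n)\le\frac{\max_{j\in J}\|x_j\|}{\sqrt{\delta(k_n+1)}},\qquad\|x_n-Cx_n\|\le c\,\delta^{-3/2}\sqrt{\frac{\log(1+k_n)}{k_n}}\;\max_{j\in J}|x_j|_*.$$
If $N=2$, the logarithm may be replaced by 1.

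**Proof.** Let $y\in U_i^\perp$ with $\|y\|\le1$. Since $T\ge k_n$, we have $\|y_T\|\le\|y_{k_n}\|$. By (1) and Lemma 6,
$$\langle x_n,y\rangle\le\max_{j\in J}\|x_j\|\,\big(\delta(k_n+1)\big)^{-1/2}.$$
Taking the supremum over $y$ and $i$ gives the first inequality. The other assertions follow from (2) and Proposition 9(i) and (iii). □

We now determine the worst case. Fix $N$ and positive weights $w_1,\dots,w_N$ with sum 1. Let $\mathcal E(n,D)$ be the supremum of $\|x_n-Cx_n\|$ over all schemes with these fixed weights and delays at most $D$, and over all data with $\max_{j\in J}|x_j|_*\le1$.

**Theorem 13** Let $n,D\ge1$ and $k:=\lceil n/D\rceil$. Then
$$\mathcal E(n,D)\asymp\begin{cases}\dfrac1{\sqrt k},&N=2,\\[3mm]\sqrt{\dfrac{\log(1+\min\{D,k\})}k},&N\ge3,\end{cases}$$
where $\asymp$ means that the ratio of the two sides lies between positive constants depending only on $\delta$. The lower bounds hold already in dimension at most three, with $U=\{0\}$ and one starting point, for iterations of the form
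$$x_m=\sum_iw_iP_ix_{\tau_i(m)}.\tag{14}$$

**Proof.** The upper bounds follow from (2) and Proposition 9, since $k_n\ge k$. For the lower bounds we give two examples of the form (14) with $J=\{0\}$. We write $e_1,e_2,\dots$ for the standard unit vectors.

*First example $(N\ge2)$.* Choose $\beta\in(0,\pi/4]$ with $\sin^2\beta=1/(2k)$. In $\mathbb R^2$ let
$$U_1:=\mathbb R(\cos\beta,\sin\beta),\qquad U_2=\dots=U_N:=\mathbb R(\cos\beta,-\sin\beta).$$
Then $U=\{0\}$, and
$$x_0:=(\sin\beta,0)=\tfrac12(\sin\beta,-\cos\beta)+\tfrac12(\sin\beta,\cos\beta)$$
satisfies $|x_0|_*\le1$. With $\tau_i(m):=\max\{m-D,0\}$ we get $x_n=S^kx_0$, where $S:=\sum_iw_iP_i\ge0$. Since $\langle Se_1,e_1\rangle=\cos^2\beta$, Jensen's inequality gives
$$\|x_n\|\ge\sin\beta\,\langle S^ke_1,e_1\rangle\ge\sin\beta\,\cos^{2k}\beta\ge\frac1{\sqrt{8k}}.$$
This settles the case $N=2$. It also settles the case $N\ge3$ when $\mu:=\min\{D,k\}<\delta^{-4}$.

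*Second example $(N\ge3$ and $\mu\ge\delta^{-4})$.* Put
$$l:=\left\lfloor\frac{\log\mu}{4\log(1/\delta)}\right\rfloor\ge1,\qquad B:=\lceil\delta^{-2l}\rceil,\qquad M:=2lB.$$
Since $\delta\le\frac12$, we have $M\le4l\delta^{-2l}\le\delta^{-4l}\le\mu\le n$.

We choose the delays so that the walk searches for the string $2,1,2,1,\dots,2,1$ of length $2l$ and stops on finding it. For $m>M$ let $\tau_i(m):=\max\{m-D,M\}$. Divide $\{1,\dots,M\}$ into the blocks $2l(b-1)<m\le2lb$, where $1\le b\le B$. Call the label 2 *expected* at even $m$, and the label 1 *expected* at odd $m$. For $m$ in block $b$, set
$$\tau_i(m):=\begin{cases}2l(b-1),&\text{if }i\text{ is not expected at }m,\\ m-1,&\text{if }i\text{ is expected and }m>2l(b-1)+1,\\ 0,&\text{if }i\text{ is expected and }m=2l(b-1)+1.\end{cases}$$

All delays are at most $D$. The walk from $n$ reaches $M$ in at most $k$ steps, so $T\le k+M\le2k$. From $M$ it makes up to $B$ attempts to read the string, one in each block. Given the past, each attempt succeeds with probability $(w_1w_2)^l\ge\delta^{2l}$. Hence
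$$\mathbb P_n(i_1,\dots,i_T\text{ ends with the string})\ge1-(1-\delta^{2l})^B\ge\tfrac12.\tag{15}$$

Next we choose the subspaces. Take $\theta,\beta\in(0,\pi/2]$ with $\sin^2\theta=1/l$ and $\sin^2\beta=l/(4k)\le\frac14$. In $\mathbb R^3$ let $v:=\cos\beta\,e_1+\sin\beta\,e_2$ and
$$U_1:=\operatorname{span}\{e_1,e_2\},\qquad U_2:=\operatorname{span}\{e_1,\cos\theta\,e_2+\sin\theta\,e_3\},\qquad U_3=\dots=U_N:=\mathbb Rv.$$
Then $U=\{0\}$. The starting point $x_0:=\sin\beta\,e_1-\cos\beta\,e_2$ is a unit vector in $U_3^\perp$, so $|x_0|_*\le1$.

Let $W$ be a product of factors $P_1$ and $P_2$ containing $j$ maximal runs of $P_2$. Then $Wv=\cos\beta\,e_1+\sin\beta\,h$, where $h\perp e_1$ and $\langle h,e_2\rangle=\cos^{2j}\theta$ (read as 1 if $j=0$). Put $\gamma_j:=1-\cos^{2j}\theta$, so that $0\le\gamma_j\le j/l$. We obtain
$$\langle Wv,v\rangle=1-\gamma_j\sin^2\beta\ge1-\frac j{4k},\qquad\langle Wv,x_0\rangle=\gamma_j\sin\beta\cos\beta.\tag{16}$$

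Now run $(y_t)$ from $y=v$. Each label $i\ge3$ returns $y_t$ to the line $\mathbb Rv$, and multiplies the previous coefficient of $v$ by a factor $\langle Wv,v\rangle$ as in (16). Up to time $T$, the corresponding numbers $j$ add up to at most $2k$. So the product of these factors is at least $\frac12$, and on every path
$$\langle y_T,x_0\rangle\ge\tfrac12\gamma_{j'}\sin\beta\cos\beta\ge0.$$
Here $j'$ counts the runs of the label 2 in the longest final segment of $i_1,\dots,i_T$ that uses only the labels 1 and 2.

On the event in (15) we have $j'\ge l$, hence $\gamma_{j'}\ge1-1/e\ge\frac12$. By (1),
$$\|x_n\|\ge\langle x_n,v\rangle=\mathbb E_n\langle x_0,y_T\rangle\ge\tfrac18\sin\beta\cos\beta\ge\frac1{32}\sqrt{\frac lk}.$$
Since $l\ge\log\mu/(8\log(1/\delta))$, this is the required lower bound. □

**Remark 14** Taking $D=k$ and $n=k^2$ shows that the logarithm in Theorem 12 cannot be removed when $N\ge3$. The examples depend on $n$ and $D$: Theorem 13 describes the worst case at each time, and we do not claim that one orbit attains it at all times. For a fixed bound $D$, the theorem gives $\|x_n-Cx_n\|=O(n^{-1/2})$ whenever the starting points have finite $|\cdot|_*$. This is the order found in [15] for cyclic projections.

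## Computing the limit

By (1), the component $Cx_n$ is governed by the numbers $\pi_{n,j}$. For each $j$ they solve the scalar recursion
$$\xi_n=\sum_{m,i}w(n,m,i)\,\xi_m.$$
For constant delays its solution is classical (see [2]). We obtain the first two extensions proposed in [1, Remark 12], together with a rate.

**Corollary 15** Let $J=\{1-D,\dots,0\}$ and
$$x_n=\sum_{i=1}^N\sum_{d=1}^Dw_{i,d}P_ix_{n-d},$$
where the $w_{i,d}\ge0$ have sum 1 and $\sum_dw_{i,d}>0$ for each $i$. Put $\rho_d:=\sum_iw_{i,d}$ and $t_j:=\sum_{d>j}\rho_d$. If $\gcd\{d:\rho_d>0\}=1$, then $(x_n)$ converges in norm to
$$x_\infty:=C\left(\frac{t_0x_0+t_1x_{-1}+\dots+t_{D-1}x_{1-D}}{t_0+t_1+\dots+t_{D-1}}\right).$$
If moreover $|x_j|_*<\infty$ for all $j\in J$, then $\|x_n-x_\infty\|=O(n^{-1/2})$.

**Proof.** A solution of $\xi_n=\sum_d\rho_d\xi_{n-d}$ has a rational generating function with denominator $1-\sum_d\rho_dz^d$. By the gcd condition, the only zero of this polynomial in the closed unit disk is $z=1$, and that zero is simple. Hence $(\xi_n)$ converges geometrically. The sum $\sum_{j=0}^{D-1}t_j\xi_{n-j}$ does not depend on $n\ge0$, which identifies the limit. Now apply (1) and Theorems 10 and 13. □

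In Fact 1 we have $t_0=1$ and $t_1=\frac12$, which gives the coefficients $\frac23$ and $\frac13$.

**Remark 16** The limits $\pi_j$ also exist for variable delays at most $D$, provided $\sum_iw(n,n-1,i)\ge\varepsilon>0$ for all $n$. Indeed, for $n\ge D$, each of $\xi_{n+1},\dots,\xi_{n+D}$ is a convex combination of $\xi_{n-D+1},\dots,\xi_n$ in which $\xi_n$ has coefficient at least $\varepsilon^D$. The convex hulls of successive windows are therefore nested, and their lengths shrink by the factor $1-\varepsilon^D$. By Theorem 10, every covering scheme of this kind converges in norm to a point of $U$.

## Conclusion

The analysis had three steps.

**Step 1** We wrote each iterate as the mean of a stopped random product of projections. For covering schemes, a pathwise estimate then reduced norm convergence to two scalar conditions.

**Step 2** For fixed weights, the delays only choose when to stop an independent sequence of projections. The quadratic forms $F_{a,r}$ limit how much this choice can increase the error.

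**Step 3** Delays that search for one rare string of labels showed that, for three or more subspaces, the resulting logarithmic factor is necessary.

Orthogonality was used throughout. The third extension suggested in [1, Remark 12], to general idempotent operators, is not addressed here.
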